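# Order-Sharp Delay Thresholds for Sparse Consensus Controllers on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we study single integrators that seek consensus through static symmetric feedback from agents at most $n$ hops away, under a common delay $\tau_n$ that grows with $n$. Ballotta and Gupta found numerically that sparse controllers can be the fastest in this model. We determine how quickly delays must grow for this to hold on all connected networks with degrees at most $\Delta\ge3$. The critical order is $n(\Delta-1)^{n/2}$: one-hop feedback is within a constant factor of the optimal convergence time on all such networks if and only if $\tau_n$ is at least of this order. Under subquadratic delays, the optimal number of hops is bounded on a family of such networks if and only if it is an expander family. For random regular networks, we compute the large-network limit of the optimal rate for each fixed $n$.

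**Index Terms:** Consensus, controller architecture, delays, graph powers, Laplacian eigenratio.

## I. Introduction

Consensus protocols underlie much of distributed control and estimation [1]. Their speed depends on how far each agent can see and on how old its information is. When data are relayed or share a wireless channel, a wider view comes with older data, and the designer must balance the two.

For a fixed architecture, this problem is well understood. Without delays, the fastest symmetric weights solve a semidefinite program and may be negative [2]. The stability region of the scalar delayed recursion was found in [3]. For delayed gradient descent on quadratics, which is the same recursion, [4] proves a convergence time of order delay times condition number, and [5] studies acceleration by momentum.

Another line of work varies the architecture. Multi-hop relaying was proposed in [6]. Polynomial filters [7], [8] produce particular multi-hop gains, and [9] compares quadratic filters with arbitrary two-hop weights. Architecture-dependent delays are studied in [10] for lattices with interference, in [11] for mean-square consensus, and in [12] for static team decisions.

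The closest work is that of Ballotta and Gupta [13], whose model we adopt. They prove that the rate of each mode is unimodal in the corresponding eigenvalue of the gain matrix. This reduces gain design for a given number of hops to a semidefinite program and a bisection. They then compare architectures numerically, and conclude that sparse controllers win when delays grow fast enough, largely regardless of topology. To our knowledge, the required growth has not been identified.

In this letter, we identify it for static symmetric gains on networks with degrees at most $\Delta\ge3$. Let
$$\theta_n\doteq n(\Delta-1)^{(n-1)/2}.$$
*Up to factors that depend only on $\Delta$, the largest speedup of $n$-hop over one-hop feedback is $\theta_n\tau_1/\tau_n$* (Theorem 1). Hence the optimal number of hops is bounded over all networks if $\tau_n/\theta_n\to\infty$, and unbounded if $\tau_n/\theta_n\to0$. A second threshold lies at $n^2$, below which it is bounded only on expander families (Theorem 2). In particular, topology is decisive for the linear and quadratic delays tested in [13]. Under both, all-to-all feedback is optimal on large complete binary trees, while a few hops are optimal on large random regular graphs.

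The main tool is a comparison of $n$-hop gain matrices with the Laplacian, whose constant has the optimal order $\theta_n$. Bounding each gain separately and routing links along shortest paths, as in [14], only gives order $\theta_n^2$. The order $\theta_n$ also appears in Haagerup's inequality [15] and in Alon–Boppana bounds for unweighted graph powers [16], which concern different quantities.

Section II describes the model. Section III gives the optimal rate of a fixed architecture, and Section IV compares architectures. Section V concludes. Technical proofs are in the Appendix.

## II. Setup

### A. System Model

**Agent Dynamics.** There are $N\ge2$ agents with scalar states. The stacked states obey $x(k+1)=x(k)+u(k)$.

**Feedback Control.** Fix an integer $\Delta\ge3$ and put $q\doteq\Delta-1$. Let $\mathfrak G_\Delta$ be the class of connected simple graphs with at least two nodes and degrees at most $\Delta$.

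**Assumption 1 (Architecture).** A network $\mathcal G_1\in\mathfrak G_\Delta$ is given. The architecture $\mathcal G_n$ links two distinct nodes if their distance in $\mathcal G_1$ is at most $n$.

This is the definition given in words in [13]. We write $L$ for the Laplacian of $\mathcal G_1$, $\alpha\doteq\lambda_2(L)$ for its algebraic connectivity, and $D_n$ for the largest degree of $\mathcal G_n$. Eigenvalues are listed in nondecreasing order. Recall that $\lambda_N(L)\le2\Delta$.

**Assumption 2 (Delays).** Under $\mathcal G_n$, every measurement is delayed by $\tau_n$ steps. The positive integers $\tau_n$ are nondecreasing, unbounded, and independent of $\mathcal G_1$. We put $M_n\doteq2\tau_n+1$.

**Assumption 3 (Gains).** The input is $u(k)=-Kx(k-\tau_n)$ with $K\in\mathcal K_n$. The set $\mathcal K_n$ consists of the real symmetric matrices with $K\mathbf 1=0$ whose off-diagonal entries vanish outside the links of $\mathcal G_n$.

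As in [13], the gains may have either sign. The closed loop is
$$x(k+1)=x(k)-Kx(k-\tau_n).\tag{II.1}$$

### B. Problem Formulation

Let $\rho_n(\lambda)$ be the largest modulus of a root of $z^{\tau_n+1}-z^{\tau_n}+\lambda$. Diagonalizing $K$ shows that the convergence rate $R(K)$ of (II.1) is the maximum of $\rho_n$ over the eigenvalues of $K$ on $\mathbf 1^\perp$. Define the optimal rate and the *convergence time*
$$R_n\doteq\min_{K\in\mathcal K_n}R(K),\qquad T_n\doteq\frac{1+R_n}{1-R_n}.\tag{II.2}$$
The time $T_n$ increases with $R_n$ and differs from $2/\ln(1/R_n)$ by less than one.

**Problem 1 (Optimal architecture [13]).** Find $n^*\in\arg\min_{n\ge1}T_n$.

A family of networks *has sparse optima* if a single constant bounds all solutions $n^*$ on all its members. Because degrees are bounded, this amounts to a bounded number of controller links per agent. An *expander family* is one on which $\inf\alpha>0$.

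## III. Control Design

Here $n$ is fixed, and we write $\tau$, $M$ and $\rho$ without subscripts.

### A. Stability Analysis

We use the following case of a theorem of Kuruklis.

**Lemma 1 ([3]).** Let $a>1$ and $b\in\mathbb R$. All roots of $w^{\tau+1}-aw^\tau+b$ lie in the open unit disc if and only if $a<(\tau+1)/\tau$ and
$$a-1<b<\sqrt{1+a^2-2a\cos\phi},$$
where $\phi\in(0,\frac{\pi}{\tau+1})$ solves $\sin(\tau\phi)/\sin((\tau+1)\phi)=1/a$.

For $\psi\in[0,\pi/2)$, define
$$g(\psi)\doteq\frac{\cos(\psi/M)}{\cos\psi},\qquad t(\psi)\doteq\frac{\tan\psi}{\tan(\psi/M)},\qquad r(\psi)\doteq\frac{t(\psi)-1}{t(\psi)+1},$$
with $t(0)=M$. For $\psi>0$, the logarithmic derivatives of $g$ and $t$ are
$$\tan\psi-\frac{\tan(\psi/M)}M>0,\qquad \frac{2}{\sin2\psi}-\frac{2}{M\sin(2\psi/M)}>0.$$
Thus $g$ increases from $1$ to $\infty$, $t$ from $M$ to $\infty$, and $r$ from $\tau/(\tau+1)$ to $1$.

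**Corollary 1 (Modes with a prescribed rate).** For every real $\lambda$, we have $\rho(\lambda)\ge r(0)$. For $\psi\in(0,\pi/2)$ and $r=r(\psi)$,
$$\rho(\lambda)<r\iff 1<\frac{\lambda}{r^\tau(1-r)}<g(\psi).\tag{III.1}$$

*Proof.* Substitute $z=rw$ and apply Lemma 1 with $a=1/r$ and $b=\lambda/r^{\tau+1}$. At $r=r(0)$ the condition on $a$ fails, which gives the first claim. For $\psi>0$ we have $r=\sin(\psi-\psi/M)/\sin(\psi+\psi/M)$, so $\phi=2\psi/M$. Finally,
$$1+r^2-2r\cos\phi=(1-r)^2\cos^2\tfrac\phi2+(1+r)^2\sin^2\tfrac\phi2=(1-r)^2g(\psi)^2.\qquad\blacksquare$$

### B. Optimization of Feedback Gains

If $\lambda\le0$, then $\rho(\lambda)\ge1$. So only matrices that are positive definite on $\mathbf 1^\perp$ are relevant. Among these, define the optimal *eigenratio*
$$\kappa_n\doteq\min_{K\in\mathcal K_n}\frac{\lambda_N(K)}{\lambda_2(K)}.$$
The minimum is attained by compactness, after normalizing $\lambda_2(K)=1$. Splitting the design into this minimization and a scaling is due to [13], [17]. The next result makes the scaling and the rate explicit.

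**Proposition 1 (Optimal rate).** Let $\bar K\in\mathcal K_n$ have extreme eigenvalues $1$ and $\kappa\ge1$ on $\mathbf 1^\perp$. Let $\psi$ solve $g(\psi)=\kappa$ and put $r=r(\psi)$. Then $\min_{\beta>0}R(\beta\bar K)=r$, attained at $\beta=r^\tau(1-r)$. The corresponding time $T(\kappa,\tau)\doteq t(\psi)$ is continuous and increasing in $\kappa$, and
$$\tfrac2\pi M\kappa<T(\kappa,\tau)\le M\kappa,\qquad T(1,\tau)=M.\tag{III.2}$$
In particular, $T_n=T(\kappa_n,\tau_n)\ge M_n$.

*Proof.* By (III.1), for $\psi'>0$ some multiple of $\bar K$ has rate below $r(\psi')$ exactly when $\psi'>\psi$. Together with $\rho\ge r(0)$, this shows that the infimum is $r$. As $\psi'\downarrow\psi$, the admissible multipliers converge to $r^\tau(1-r)$, which attains the infimum by continuity of roots.

For (III.2), write $t(\psi)=\kappa\sin\psi/\sin(\psi/M)$. For $\psi>0$, we have $\frac2\pi M\sin(\psi/M)<\frac2\pi\psi<\sin\psi\le M\sin(\psi/M)$. The case $\psi=0$ is immediate. $\blacksquare$

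## IV. Architecture Design

By (III.2), $T_n$ equals $M_n\kappa_n$ up to a factor $\pi/2$. It remains to find how fast $\kappa_n$ can decrease.

### A. Benefit of Additional Hops

The first two lemmas identify the largest possible benefit.

**Lemma 2 (Comparison with the Laplacian).** For every $\mathcal G_1\in\mathfrak G_\Delta$, every $n\ge1$ and every positive semidefinite $K\in\mathcal K_n$,
$$K\preceq\Gamma_n\,\lambda_N(K)\,L,\qquad \Gamma_n\doteq\min\{2000\,\theta_n,\ 2n(D_n+1)\}.\tag{IV.1}$$
Consequently, $\kappa_n\ge1/(\Gamma_n\alpha)$.

*Proof.* See Appendix A. $\blacksquare$

**Lemma 3 (Tightness).** There is an absolute constant $C$ such that, for every $\Delta\ge3$ and $n\ge2$, arbitrarily large networks in $\mathfrak G_\Delta$ satisfy $\kappa_n\le C\Delta^{3/2}/(\theta_n\alpha)$.

*Proof.* See Appendix B. $\blacksquare$

The third lemma is the classical Chebyshev acceleration (see, e.g., [8]), which is available on every network.

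**Lemma 4 (Chebyshev gains).** If $\lambda_N(L)/\alpha\le\coth^2a$ with $a>0$, then $\kappa_n\le\coth^2(na)$. In particular, $\kappa_n\le1+2\Delta/(n^2\alpha)$.

*Proof.* Let $\tilde L$ be a multiple of $L$ with nonzero eigenvalues in $[\sinh^2a,\cosh^2a]$, and let $\mathsf C_n$ be the Chebyshev polynomial of degree $n$. The matrix $\cosh(2na)I-\mathsf C_n(\cosh(2a)I-2\tilde L)$ belongs to $\mathcal K_n$. Its eigenvalues on $\mathbf 1^\perp$ are within $1$ of $\cosh(2na)$, which gives the first claim. For the second, take $\sinh^2a=\alpha/(2\Delta)$ and use $\sinh(na)\ge n\sinh a$. $\blacksquare$

### B. Critical Growth of Delays

We can now state the main results, both under Assumptions 1–3.

**Theorem 1 (Largest speedup).** There is $c_\Delta>0$, depending only on $\Delta$, such that for all $n\ge1$
$$c_\Delta\,\frac{\theta_nM_1}{M_n}\ \le\ \sup_{\mathcal G_1\in\mathfrak G_\Delta}\frac{T_1}{T_n}\ \le\ 2000\pi\Delta\,\frac{\theta_nM_1}{M_n}.\tag{IV.2}$$
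The upper bound holds even if the one-hop gain is restricted to multiples of $L$. Moreover,
$$\sup_{\mathcal G_1\in\mathfrak G_\Delta}\frac{T_1}{T_{n^*}}<\infty\iff\inf_{n\ge1}\frac{\tau_n}{\theta_n}>0.\tag{IV.3}$$

*Proof.* Lemma 2 and Proposition 1 give, on every network and for every $m$,
$$T_m\ge\frac{M_m}{1000\pi\,\theta_m\alpha},\qquad T_1\le\frac{2\Delta M_1}{\alpha}.\tag{IV.4}$$
The second bound is achieved by a multiple of $L$. Dividing the two yields the upper bound in (IV.2).

For $n\ge2$, the networks of Lemma 3 have $T_n\le C\Delta^{3/2}M_n/(\theta_n\alpha)$. Put $c_\Delta=\min\{1,(1000\pi C\Delta^{3/2})^{-1}\}$. On those networks,
$$\frac{T_m}{T_n}\ge c_\Delta\,\frac{M_m}{\theta_m}\,\frac{\theta_n}{M_n}\qquad\text{for all }m.\tag{IV.5}$$
Taking $m=1$ gives the lower bound, which is trivial for $n=1$. Taking the supremum over $n$ in (IV.2) gives (IV.3). $\blacksquare$

**Theorem 2 (Sparse optimal architectures).**

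(a) If $\liminf\tau_n/\theta_n>1000\pi\Delta M_1$, then $\mathfrak G_\Delta$ has sparse optima.

(b) If $\liminf\tau_n/\theta_n=0$, then $\mathfrak G_\Delta$ does not have sparse optima. In fact, $\min_{m\le n_0}T_m/T_{n^*}$ is unbounded on $\mathfrak G_\Delta$ for every $n_0$.

(c) If $\liminf\tau_n/n^2=0$, then a subfamily of $\mathfrak G_\Delta$ has sparse optima if and only if it is an expander family.

(d) If $\tau_n/n^2\to\infty$, then the rings have sparse optima, although they are not an expander family.

*Proof.* (a) The upper bound in (IV.2) does not depend on the network and is below one for all large $n$.

(b) Apply (IV.5) to all $m\le n_0$, along a sequence of $n$ with $\theta_n/M_n\to\infty$.

(c) On an expander family, $M_{n^*}\le T_{n^*}\le T_1\le2\Delta M_1/\alpha$ is bounded, and hence so is $n^*$. Conversely, suppose $\inf\alpha=0$ and fix $n_0$. By (IV.4), there is $\varepsilon>0$, independent of the network, such that $\alpha T_m\ge\varepsilon$ for all $m\le n_0$. By Lemma 4,
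$$\alpha T_n\le M_n\alpha+2\Delta M_n/n^2.$$
Choose $n$ so that the last term is below $\varepsilon/2$, and then a network of the family with $M_n\alpha<\varepsilon/2$. On this network, $n^*>n_0$.

(d) Rings have $\lambda_N(L)\le4$, $D_n\le2n$ and $\alpha=4\sin^2(\pi/N)$. Lemma 2 and (III.2) give $T_1/T_n\le4\pi n(2n+1)M_1/M_n$. This tends to zero uniformly in $N$. $\blacksquare$

**Remark 1 (Role of negative weights).** Lemma 3 fails if the link weights $-K_{ij}$, $i\ne j$, must be nonnegative. To see this, route each link along a shortest path. Let $k_e\le(n-1)/2$ be the distance of an edge $e$ from the nearer end of the path, and let $\delta_e$ be the difference of $x$ across $e$. By Cauchy–Schwarz,
$$(x_i-x_j)^2\le Z\sum_eq^{-k_e/2}\delta_e^2,\qquad Z\doteq2\sum_{0\le k\le(n-1)/2}q^{k/2}.$$
At most $2q^k$ nodes lie at distance $k$ from $e$, and each has total weight $K_{ii}\le\lambda_N(K)$. Summing gives $K\preceq Z^2\lambda_N(K)L$ with $Z^2\le47\theta_n/n$. The factor $n$ in the critical order therefore requires negative weights.

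### C. Trees and Random Regular Networks

The networks in Lemma 3 are very large. For slowly growing delays, much simpler ones already favor dense controllers.

**Proposition 2 (Trees).** Suppose $\tau_{n+1}/\tau_n\to1$, as holds for polynomial delays. On every sufficiently tall complete binary tree, every optimal architecture is the complete graph. For $\tau_n=n$, this already holds on the complete binary tree with $63$ nodes.

*Proof.* See Appendix C. $\blacksquare$

On random regular graphs, Chebyshev gains are asymptotically optimal among all gains in $\mathcal K_n$. Related lower bounds concern unweighted graph powers [16] and nonnegative one-hop weights [18].

**Proposition 3 (Random regular networks).** Let $\mathcal G_1$ be a uniformly random $\Delta$-regular graph on $N$ nodes, with $\Delta\ge3$ fixed. For each fixed $n$, as $N\to\infty$,
$$\kappa_n\to\kappa_n^\infty\doteq\left(\frac{q^{n/2}+1}{q^{n/2}-1}\right)^2\quad\text{in probability}.\tag{IV.6}$$
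With probability tending to one, every solution of Problem 1 minimizes $T(\kappa_n^\infty,\tau_n)$ over $n$.

*Proof.* See Appendix D. $\blacksquare$

Table I evaluates these limits. The minimizers in its first two rows equal those reported in [13] for optimized gains on a $3$-regular graph with $N=100$. In the third row, $n=3$ and $n=4$ nearly tie, and [13] reports $n^*=3$.

**Table I.** Rounded values of $T(\kappa_n^\infty,\tau_n)$. For each omitted entry, $M_n$ already exceeds the row minimum.

| $\Delta$ | $\tau_n$ | $n=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| 3 | $n$ | 68.9 | 31.0 | 22.4 | 19.4 | **18.5** | 18.6 | 19.2 | 20.2 |
| 3 | $n^2$ | 68.9 | **55.4** | 60.5 | 71.1 | 85.8 | | | |
| 4 | $n$ | 28.9 | 14.8 | 12.4 | **12.3** | 13.1 | | | |
| 4 | $n^2$ | 28.9 | **26.5** | 33.6 | | | | | |

## V. Conclusion

For static symmetric gains under a common delay, sparsity of the optimal controller on all networks with degrees at most $\Delta$ sets in at delays of order $n(\Delta-1)^{n/2}$. Under subquadratic delays, it is equivalent to expansion.

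We have not optimized the constants. If $\liminf\tau_n/\theta_n$ is positive but does not exceed the constant in Theorem 2(a), one hop is optimal up to a constant factor, but we do not decide whether $n^*$ is bounded. Nonsymmetric gains and controllers with memory are not covered.

## Appendix

### A. Proof of Lemma 2

Normalize so that $0\preceq K\preceq I$, and fix $x\in\mathbb R^N$. For an edge $e=\{i,j\}$ of $\mathcal G_1$, put $\delta_e=|x_i-x_j|$, so that $x^\top Lx=\sum_e\delta_e^2$. We first split the links according to the difference of $x$ across them. We then bound each part through its operator norm and its support.

**Splitting into scales.** We use the complement of the classical de la Vallée Poussin trapezoid. Let $\Lambda(v)=\max\{1-|v|,0\}$ and
$$\chi(v)=1-2\Lambda(v/2)+\Lambda(v).$$
This function equals $0$ for $|v|\le1$, equals $|v|-1$ for $1\le|v|\le2$, and equals $1$ for $|v|\ge2$. Direct integration gives $v^2=4\int_0^\infty s\chi(v/s)\,ds$.

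Define $[K_s]_{ij}=K_{ij}\,\chi((x_i-x_j)/s)$. Since $K$ is symmetric and $K\mathbf 1=0$,
$$x^\top Kx=-\frac12\sum_{i,j}K_{ij}(x_i-x_j)^2=-2\int_0^\infty s\,\mathbf 1^\top K_s\mathbf 1\,ds.\tag{A.1}$$

The matrix $G_s=[\Lambda((x_i-x_j)/s)]_{ij}$ is the Gram matrix of the normalized indicator functions of the intervals $[x_i,x_i+s]$. It is therefore positive semidefinite with unit diagonal. The Schur product theorem, applied to $K$ and to $I-K$, gives $0\preceq K\circ G_s\preceq I$. As $K_s=K-2K\circ G_{2s}+K\circ G_s$, we obtain
$$\|K_s\|\le2.\tag{A.2}$$

**Support at one scale.** Fix $s>0$. For $m\ge0$ let $\epsilon_m=\frac1{10}(\frac45)^m$, so that $2\sum_m\epsilon_m=1$. Let $m_e$ be the least $m\ge0$ with $\delta_e>s\epsilon_m$, or $\infty$ if there is none. Define
$$\ell(i)=\min_e\{\operatorname{dist}(i,e)+m_e\},$$
where the distance to an edge is the distance to its nearer endpoint. We claim that
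$$[K_s]_{ij}\ne0\ \Longrightarrow\ \ell(i)+\ell(j)\le n-1.\tag{A.3}$$

Such nodes satisfy $|x_i-x_j|>s$ and are joined by a path with at most $n$ edges. Sort the differences along the path as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$. If $\delta_{(2m+1)}\le s\epsilon_m$ held whenever the left side is defined, their sum would be at most $2s\sum_m\epsilon_m=s$, which is impossible.

So, for some $m$, at least $2m+1$ edges of the path have $m_e\le m$. The edges before the first of these and after the last number at most $n-2m-1$ in total. Hence $\ell(i)+\ell(j)\le(n-2m-1)+2m$, which proves (A.3).

**Counting.** Let $U_k=\{i:\ell(i)\le k\}$, with $U_{-1}=\emptyset$, and let $\nu(v)$ be the number of edges with $\delta_e>v$. At most $2(1+q+\dots+q^l)$ nodes lie within distance $l$ of an edge. Since $q\ge2$,
$$|U_k|\le2\sum_e\sum_{m\ge m_e}q^{k-m}\le q^kW(s),\qquad W(s)\doteq2\sum_{m\ge0}2^{-m}\nu(s\epsilon_m).$$
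By (A.3) and (A.2),
$$|\mathbf 1^\top K_s\mathbf 1|=\Big|\sum_{k=0}^{n-1}\mathbf 1_{U_k\setminus U_{k-1}}^\top K_s\mathbf 1_{U_{n-1-k}}\Big|\le2\sum_{k=0}^{n-1}\sqrt{|U_k|\,|U_{n-1-k}|}\le2\theta_nW(s).$$
Also $\int_0^\infty s\,\nu(s\epsilon)\,ds=x^\top Lx/(2\epsilon^2)$, so
$$\int_0^\infty sW(s)\,ds=100\sum_{m\ge0}\Big(\frac{25}{32}\Big)^mx^\top Lx=\frac{3200}7\,x^\top Lx.$$
Now (A.1) gives $x^\top Kx\le\frac{12800}7\theta_n\,x^\top Lx\le2000\,\theta_n\,x^\top Lx$.

**Bound in terms of $D_n$.** Let $o_i$ be the largest value of $|x_i-x_j|$ over the ball of radius $n$ around $i$. Row and column $i$ of $K_s$ vanish unless $o_i>s$. By (A.1) and (A.2),
$$x^\top Kx\le4\int_0^\infty s\,|\{i:o_i>s\}|\,ds=2\sum_io_i^2.$$
By Cauchy–Schwarz, $o_i^2$ is at most $n$ times the sum of $\delta_e^2$ over the edges in that ball. Each edge lies in at most $D_n+1$ such balls. This completes the proof of (IV.1).

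Evaluating (IV.1) at an eigenvector of $L$ with eigenvalue $\alpha$ gives the bound on $\kappa_n$.

### B. Proof of Lemma 3

We arrange well-connected clusters on a ring and join triples of them by narrow junctions. Signed gains give a junction a coupling of order $\theta_n$, at the price of a negative second-difference term. With junctions at many dyadic spans, the couplings add up while the negative terms telescope. Throughout, $\|x\|_U$ and $\bar x_U$ denote the Euclidean norm and the mean of $x$ on a node set $U$.

**Clusters.** Put $p=n-2$ and $J=2q^p$. We use the following junction *types*, each with a *span*:

- $J4^J$ *idle* types of span $1$;
- for each $\sigma=0,\dots,J-1$, exactly $4^{J-\sigma}$ *active* types of span $2^\sigma$.

For each type, take three complete $q$-ary trees $A$, $B^+$, $B^-$ with levels $0,\dots,p$, and a *hub* node adjacent to the root of $A$. Take also a large $3$-regular graph $X$ with algebraic connectivity at least $1/6$. Such graphs exist by Friedman's theorem [19], recalled in Appendix D. Subdivide each edge of $X$ once, and join each node at level $p$ of a tree (a *leaf*) to its own subdivision node. Call the resulting graph $H$.

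We claim that $H$ has algebraic connectivity at least an absolute constant $\gamma\in(0,1]$. Shift a vector $w$ on $H$ to have mean zero on the original nodes of $X$, and let $E^2$ be its Laplacian quadratic form on $H$. Then $\|w\|_X^2\le12E^2$. Comparing nodes with their neighbors, the triangle inequality gives
$$\|w\|_{\rm subdiv}\le\sqrt3\|w\|_X+E,\qquad\|w\|_{\rm leaves}\le\|w\|_{\rm subdiv}+E,\qquad\|w\|_{\rm hubs}\le\|w\|_{\rm trees}+E.$$
Comparing each non-leaf tree node with its $q$ children gives $\sqrt q\,\|w\|_{\text{non-leaves}}\le\|w\|_{\rm trees}+E$. Therefore
$$(1-2^{-1/2})\|w\|_{\rm trees}\le\|w\|_{\rm leaves}+E.$$
Together, these inequalities bound $\|w\|$ by an absolute multiple of $E$, which proves the claim.

**Network.** Take $P\ge2^{J+1}\sqrt J$ copies of $H$, called *clusters* and indexed by $a\in\mathbb Z_P$. For each $a$ and each type of span $b$, join the hub of that type in cluster $a$ to two roots of the same type: that of $B^+$ in cluster $a+b$ and that of $B^-$ in cluster $a-b$. These two trees and the tree $A$ at the hub form a *junction*. Distinct junctions are disjoint. The resulting graph is connected and has degrees at most $\max\{3,q+1\}=\Delta$.

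Write $x=\hat y+w$, where $\hat y$ is a constant $y_a$ on cluster $a$ and $w$ has mean zero on every cluster. Put
$$Q_b=\sum_a(y_{a+b}-y_a)^2,\qquad S=\sum_{\sigma=0}^{J-1}4^{J-\sigma}Q_{2^\sigma}.$$
Then
$$\hat y^\top L\hat y=2J4^JQ_1+2S.\tag{B.1}$$

The edges inside clusters contribute at least $\gamma\|w\|^2$ to $x^\top Lx$. The other edges form disjoint paths with two edges, whose Laplacian has norm $3$. Using $(v+v')^2\ge\frac12v^2-v'^2$, their contribution is at least $\frac12\hat y^\top L\hat y-3\|w\|^2$. This contribution is also nonnegative, so we may keep only a fraction $\gamma/6$ of it. We obtain
$$x^\top Lx\ge\frac\gamma2\|w\|^2+\frac\gamma6J4^JQ_1.\tag{B.2}$$

**Gains at one junction.** For node sets $U$ and $V$, let $\Psi(U,V)$ be the mean of $(x_i-x_j)^2$ over $(i,j)\in U\times V$. Consider an active junction $\mathcal J$, and let $A_k$ and $B_k^\pm$ be the levels of its trees, each with $q^k$ nodes. Define
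$$\Phi_{\mathcal J}(x)=q^{p/2}\sum_{k=0}^{\lfloor p/2\rfloor}\Big[\Psi(A_k,B^+_{p-k})+\Psi(A_k,B^-_{p-k})-2\Psi(A_k,A_{p-k})\Big].$$
Every pair of nodes involved is at distance at most $p+2=n$.

When the squares are expanded, the squared terms coming from the first argument of $\Psi$ cancel. This leaves
$$\begin{aligned}\Phi_{\mathcal J}(x)={}&\sum_kq^{k-p/2}\Big(\|x\|^2_{B^+_{p-k}}+\|x\|^2_{B^-_{p-k}}-2\|x\|^2_{A_{p-k}}\Big)\\&-2q^{p/2}\sum_k\bar x_{A_k}\Big(\bar x_{B^+_{p-k}}+\bar x_{B^-_{p-k}}-2\bar x_{A_{p-k}}\Big).\end{aligned}$$
Using $k\le p/2$, the bound $|\bar x_U|\le\|x\|_U/\sqrt{|U|}$, and Cauchy–Schwarz, we get
$$|\Phi_{\mathcal J}(x)|\le(2+2\sqrt6)\|x\|_{\mathcal J}^2\le7\|x\|_{\mathcal J}^2.\tag{B.3}$$

Let the junction have span $b$ and hub in cluster $a$. Put $\delta_\pm=y_{a\pm b}-y_a$ and $\omega=(\lfloor p/2\rfloor+1)q^{p/2}$. Substituting $x=\hat y+w$ in the definition gives
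$$\Phi_{\mathcal J}(x)=\omega(\delta_+^2+\delta_-^2)+\Phi_{\mathcal J}(w)+2q^{p/2}\sum_k\Big[\delta_+\bar w_{B^+_{p-k}}+\delta_-\bar w_{B^-_{p-k}}-(\delta_++\delta_-)\bar w_{A_k}\Big].$$
Since $|B^\pm_{p-k}|\ge q^{p/2}$ and $|A_k|=q^k$, the cross terms satisfy
$$2q^{p/2}|\delta_\pm\bar w_{B^\pm_{p-k}}|\le\tfrac12q^{p/2}\delta_\pm^2+2\|w\|^2_{B^\pm_{p-k}},$$
$$2q^{p/2}|(\delta_++\delta_-)\bar w_{A_k}|\le q^{p-k}(\delta_++\delta_-)^2+\|w\|^2_{A_k}.$$
With (B.3) and $\sum_kq^{p-k}\le2q^p=J$, this yields
$$\Phi_{\mathcal J}(x)\ge\frac\omega2(\delta_+^2+\delta_-^2)-J(\delta_++\delta_-)^2-9\|w\|^2_{\mathcal J}.\tag{B.4}$$

**Summing over spans.** For one type of span $b$, we have $\sum_a(\delta_+^2+\delta_-^2)=2Q_b$. The parallelogram law gives $\sum_a(\delta_++\delta_-)^2=4Q_b-Q_{2b}$. Over all active types, the latter terms telescope:
$$\sum_{\sigma=0}^{J-1}4^{J-\sigma}\big(4Q_{2^\sigma}-Q_{2^{\sigma+1}}\big)=4^{J+1}Q_1-4Q_{2^J}\le4^{J+1}Q_1.$$
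Summing (B.4) over the active junctions therefore gives
$$\sum_{\mathcal J}\Phi_{\mathcal J}(x)\ge\omega S-4J4^JQ_1-9\|w\|^2.\tag{B.5}$$

Define the symmetric matrix $K$ by
$$x^\top Kx=x^\top Lx+\frac\gamma{36}\sum_{\mathcal J}\Phi_{\mathcal J}(x).$$
This form is a combination of squared differences across links of $\mathcal G_n$, so $K\in\mathcal K_n$. By (B.3), $\lambda_N(K)\le2\Delta+1$. By (B.2) and (B.5), and since $\frac16\ge\frac4{36}$,
$$x^\top Kx\ge\frac\gamma4\|w\|^2+\frac{\gamma\omega}{36}S.\tag{B.6}$$

**Eigenvalues.** Put $\eta=J4^J/(P^2|H|)$, where $|H|$ is the number of nodes of $H$. The form $S$ is circulant in $y$. Its eigenvalue at frequency $\xi\in\frac{2\pi}P\mathbb Z\cap(-\pi,\pi]$ is
$$\sum_{\sigma=0}^{J-1}4^{J-\sigma}\cdot4\sin^2(2^\sigma\xi/2).$$
We use $2|\sin(v/2)|\ge2|v|/\pi$ for $|v|\le\pi$.

- If $0<|\xi|\le\pi2^{-J}$, each of the $J$ terms is at least $16\cdot4^J/P^2$.
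- If $|\xi|>\pi2^{-J}$, the term with $\sigma=0$ exceeds $4$, and $4\ge16J4^J/P^2$ by the choice of $P$.

Thus $S\ge16\eta\|\hat y\|^2$ whenever $x\perp\mathbf 1$. For all large $P$ we have $\frac49\omega\eta\le\frac14$. Then (B.6) shows that $K$ is positive definite on $\mathbf 1^\perp$, with $\lambda_2(K)\ge\frac49\gamma\omega\eta$.

On the other hand, $y_a=\cos(2\pi a/P)$ satisfies $Q_b\le4\pi^2b^2\|y\|^2/P^2$. By (B.1), $\alpha\le16\pi^2\eta$. Combining the bounds,
$$\kappa_n\le\frac{36\pi^2(2\Delta+1)}{\gamma\,\omega\,\alpha}.$$
The lemma follows because $\omega=\lfloor n/2\rfloor q^{(n-2)/2}\ge\theta_n/(3\sqrt q)$.

### C. Proof of Proposition 2

Let the tree have height $h$, so that $N=2^{h+1}-1$. The graph $\mathcal G_{2h}$ is complete, and hence $\kappa_{2h}=1$ and $T_{2h}=M_{2h}$.

Fix $n<2h$ and put $l=h-\lfloor n/2\rfloor\ge1$. We use a special case of the separation argument in [20]. Let $U$ and $V$ be the nodes of depth greater than $\lfloor n/2\rfloor$ in the two subtrees of the root. No link of $\mathcal G_n$ joins $U$ to $V$. So the quadratic form of any $K\in\mathcal K_n$ takes the same value at $\mathbf 1_U-\mathbf 1_V$ and at $\mathbf 1_U+\mathbf 1_V$. For $K\succeq0$, this gives
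$$2|U|\,\lambda_2(K)\le2|U|\Big(1-\frac{2|U|}N\Big)\lambda_N(K).$$
Thus $\kappa_n\ge(2^{h+1}-1)/(2^{\lfloor n/2\rfloor+1}-1)\ge2^l$. By (III.2), $T_n>T_{2h}$ as soon as
$$M_{2h}/M_n\le\tfrac2\pi\,2^l.\tag{C.1}$$

The positive sequence $M_n(\pi/4)^{n/2}$ is eventually decreasing and tends to zero. For large $h$, its term of index $2h$ is therefore smaller than all earlier terms. As $2h-n\le2l$, we get $M_{2h}/M_n\le(4/\pi)^l\le\frac2\pi2^l$ for all $n<2h$.

For $\tau_n=n$ and $h=5$, the left side of (C.1) is at most $\frac{21}{17},\frac{21}{13},\frac{21}9,\frac{21}5,7$ for $l=1,\dots,5$, respectively. Each value satisfies (C.1).

### D. Proof of Proposition 3

We use two facts about a random $\Delta$-regular graph with adjacency matrix $A$. First, for every $\varepsilon>0$, with probability tending to one all eigenvalues of $A$ on $\mathbf 1^\perp$ have modulus at most $2\sqrt q+\varepsilon$ [19]. In particular, the graph is connected with probability tending to one. Second, the number of cycles of each fixed length is bounded in probability [21].

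It thus suffices to prove (IV.6) along any deterministic sequence of $\Delta$-regular graphs with two properties. The eigenvalues on $\mathbf 1^\perp$ have modulus at most $2\sqrt q+o(1)$, and for each fixed radius all but $o(N)$ balls are trees. Put $a=\frac14\ln q$, so that $\Delta/(2\sqrt q)=\cosh2a$ and $\kappa_n^\infty=\coth^2(na)$.

**Upper bound.** We have $\lambda_N(L)/\alpha\le\coth^2a+o(1)$. Lemma 4 gives $\limsup\kappa_n\le\kappa_n^\infty$.

**Lower bound.** Choose $K\in\mathcal K_n$ with
$$I-\mathbf 1\mathbf 1^\top/N\preceq K\preceq\kappa_nI.\tag{D.1}$$
Let $A^{(k)}$ be the indicator matrix of the pairs at distance $k$. Pass to a subsequence along which $\kappa_n$ tends to its lower limit $\kappa$ and each $\operatorname{tr}(KA^{(k)})/N$ tends to some $c_k$. Then $c_k=0$ for $k>n$. Also $\sum_kc_k=0$, because $\mathbf 1^\top K\mathbf 1=0$.

Define the polynomials $F_0=1$, $F_1=v$, $F_2=v^2-\Delta$, and $F_{k+1}=vF_k-qF_{k-1}$ for $k\ge2$. The matrix $F_k(A)$ counts non-backtracking walks of length $k$. Hence $F_k(A)-A^{(k)}$ has bounded norm and $o(N)$ nonzero rows, and $\operatorname{tr}(KF_k(A))/N\to c_k$.

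The spectral distribution of $A$ converges to the Kesten–McKay measure $\mu$, whose support is $[-2\sqrt q,2\sqrt q]$ [22]. Taking the limit of $\operatorname{tr}(A^{(k)}A^{(l)})/N$ shows that the $F_k$ are orthogonal for $\mu$, with $\int F_k^2\,d\mu=F_k(\Delta)$.

Put $f=\sum_{k\le n}c_kF_k/F_k(\Delta)$. This polynomial has degree at most $n$ and $f(\Delta)=0$. By linearity, $\operatorname{tr}(KY(A))/N\to\int fY\,d\mu$ for every polynomial $Y$. When $Y$ is a square, (D.1) gives
$$\int Y\,d\mu\le\int fY\,d\mu\le\kappa\int Y\,d\mu.$$
By polynomial approximation, $1\le f\le\kappa$ on the support of $\mu$.

The polynomial $\kappa+1-2f$ therefore has modulus at most $\kappa-1$ on $[-2\sqrt q,2\sqrt q]$ and equals $\kappa+1$ at $\Delta$. The extremal property of Chebyshev polynomials yields
$$\kappa+1\le(\kappa-1)\,\mathsf C_n(\cosh2a)=(\kappa-1)\cosh(2na).$$
This is $\kappa\ge\coth^2(na)$, which proves (IV.6).

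**Optimal architecture.** By Proposition 1, $T_n\to T(\kappa_n^\infty,\tau_n)$ in probability for each $n$. Since $T_n\ge M_n\to\infty$, with probability tending to one every minimizer lies in the fixed finite set $\{n:M_n\le T(\kappa_1^\infty,\tau_1)+1\}$. This set also contains all minimizers of the limit, and convergence on it proves the last claim.
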